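# Necessary and Sufficient Conditions for Jackknife Consistency for Generalized U-Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for jackknife standard errors of subsampled estimators rest on sufficient conditions on the variances of Hoeffding projections. We give an exact criterion. For a generalized U-statistic of order $s=o(n)$, the delete-$d$ jackknife is ratio-consistent for all $d$ with $\limsup d/n<1$ if and only if the statistic equals a Lindeberg sum up to an error that is negligible in probability. Consistency for even one $d$ forces asymptotic normality. Kernels of bounded order need no moments. Kernels of growing order need only a standardized $L^p$ norm, for some $p>1$, that is polynomial in $n/s$, and no faster growth can be allowed. With finite variance, the criterion is Hájek dominance together with Lindeberg's condition. We also treat incomplete statistics, and the two-scale distributional nearest-neighbor estimator with errors of infinite variance.

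**MSC2020:** Primary 62E20, 62F40; secondary 60F05, 62G08.

**Keywords:** Jackknife, generalized U-statistics, Hájek projection, asymptotic linearity, reverse martingale.

## 1. Introduction

The jackknife is a default way of attaching a standard error to an average over subsamples, so it is useful to know exactly when it works. Consider a generalized U-statistic $U_n$ of order $s$, with kernel variance $\zeta_s$ and first projection $h^{(1)}$ of variance $\zeta_1$. Put $W_n=h^{(1)}(Z_1)^2/\zeta_1$. Juergens [14, Theorem 3.3] proved that the delete-$d$ jackknife is ratio-consistent if $s=o(n)$, $sd=o(n)$, and

$$
\frac sn\Big(\frac{\zeta_s}{s\zeta_1}-1\Big)\to0,\qquad \mathbb E W_n^r=o(n^{r-1})\quad\text{for some }r\in(1,2].\tag{1.1}
$$

We replace these sufficient conditions by an equivalence. Under a growth condition much weaker than (1.1), the following say the same thing:

- $U_n$ is asymptotically linear in probability, with summands satisfying Lindeberg's condition.
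- The jackknife is ratio-consistent whenever $\limsup d/n<1$.
- The jackknife is ratio-consistent for $d=1$ and for $d=\lfloor n/2\rfloor$.
- The jackknife is ratio-consistent for one $d$, and the standardized statistic is asymptotically standard normal.

The equivalence holds on any deterministic scale, so the variance need not exist. We also show that ratio consistency for one $d$ implies asymptotic normality by itself, with a limiting variance no larger than the one the jackknife reports.

As an application, we justify jackknife inference for the two-scale distributional nearest-neighbor (TDNN) estimator of [4] when the errors lie in the domain of attraction of the normal law.

### Related Literature

The fixed-order theory goes back to Hoeffding [12] and Arvesen [1]. Efron and Stein [5] computed the bias of the jackknife, and Shao and Wu [24] proved delete-$d$ consistency under mean-square conditions on a linearization remainder. For fixed kernels of infinite variance, Csörgő, Szyszkowicz and Wang [3] and Nasari [17] use a moment of order $5/3$.

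A second line of work lets the order grow. The framework used here is that of Peng, Coleman and Mentch [20]. Consistency of infinitesimal-jackknife estimators is proved in [21, 25], and Xu, Zhu and Shao [26] treat an unbiased estimator for $s=o(\sqrt n)$. More recently, Li and Wu [16] studied the jackknife under conditions on leave-one-out remainders, and Barthel and Jentsch [2] proved bootstrap consistency under $L^2$ convergence of the projections. These papers give sufficient conditions in square-integrable settings. The closest to ours is [14], whose two general consistency theorems are special cases of the results below.

A third line relates normality to the stability of a sum of squares. For independent summands this is Raikov's theorem; see [8]. Nualart and Ortiz-Latorre [18] proved an analogue within a single Wiener chaos, and Herry, Malicet and Poly [11] describe limit laws of polynomials of bounded degree.

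Our contributions are the converse implications, the passage from jackknife stability to normality, and sufficiency without second moments. The proofs borrow several ideas. The jackknife appears as a reverse-martingale conditional variance in Sen [23]. Conditional hypercontractivity is used to obtain converses for U-statistics by Giné and Zinn [9]. Lemma A.2 is a form of hypercontractivity for random subsets, for which see [15, 19]. Lemma A.5 uses the convexity argument behind Erdős's theorem on complete partite hypergraphs [6].

### Notation

We write $[n]=\{1,\dots,n\}$. Laws, kernels, $s$ and $d$ may all depend on $n$. A sequence $d=d_n\ge1$ is *admissible* if $\limsup d/n<1$. The arrows $\rightsquigarrow$ and $\to_P$ denote convergence in law and in probability. We write $X_n\approx\mathcal N(0,v_n)$ if the Prokhorov distance between the two laws tends to zero. For bounded $v_n$, this means $X_n\rightsquigarrow\mathcal N(0,v)$ along every subsequence on which $v_n\to v$. Constants $C$, and those implicit in $\lesssim$ and $\asymp$, do not depend on $n$.

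### Paper Organization

Section 2 fixes the framework, Section 3 states the general results, and Section 4 treats TDNN. Appendix A proves the general theorems, Appendix B constructs the counterexamples, and Appendix C proves the TDNN result.

## 2. Generalized U-Statistics

**Definition 2.1 (Generalized U-Statistic).** Let $Z_1,Z_2,\dots$ be i.i.d. Let $\omega_S$, indexed by the $s$-subsets of $\mathbb N$, be i.i.d. and independent of the observations. If $s=1$, regard $\omega_{\{i\}}$ as part of $Z_i$. For a real measurable kernel $h$ that is symmetric in its observations, put $h_S=h((Z_i)_{i\in S};\omega_S)$ and

$$
U(A)=\binom{|A|}{s}^{-1}\sum_{S\subset A,\ |S|=s}h_S,\qquad U_m=U([m]).
$$

The *complete* statistic is $U_n$. Given independent Bernoulli variables $\rho_S$ with mean $N/\binom ns$, independent of all other inputs, put

$$
U^N(A)=\frac{\sum_{S\subset A}\rho_Sh_S}{\sum_{S\subset A}\rho_S},\qquad A\subset[n],
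$$

with $0/0=0$. The *incomplete* statistic is $U_n^N=U^N([n])$.

Observations beyond the $n$th are used only in proofs. When the moments exist, write

$$
\theta=\mathbb Eh,\quad h^{(1)}(Z_1)=\mathbb E[h_{[s]}\mid Z_1]-\theta,\quad \zeta_1=\operatorname{Var}h^{(1)},\quad \zeta_s=\operatorname{Var}h,\quad \sigma_n^2=\operatorname{Var}U_n .
$$

The Hoeffding decomposition [20] splits $U_m-\theta$ into orthogonal U-statistics of orders $j=1,\dots,s$. The first is the Hájek projection $(s/m)\sum_{i\le m}h^{(1)}(Z_i)$. The $j$th has variance

$$
u_j\binom sj\Big/\binom mj\le u_j(s/m)^j,\qquad\text{where }u_j\ge0,\quad u_1=s\zeta_1,\quad \sum_ju_j=\zeta_s.\tag{2.1}
$$

Our criterion is stated without moments of the statistic, relative to a deterministic scale $b_n>0$.

**Definition 2.2 (Lindeberg Linearity).** A statistic $T_n$ is *Lindeberg-linear at scale $b_n$* if there are constants $a_n$ and functions $g_n$ such that

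$$
\frac{T_n-a_n}{b_n}=\sum_{i=1}^ng_n(Z_i)+o_P(1),
$$

where $\mathbb Eg_n=0$, $n\mathbb Eg_n^2\to1$, and $n\mathbb E[g_n^2;|g_n|>\epsilon]\to0$ for every $\epsilon>0$.

For general statistics this property does not make the ordinary jackknife consistent, as the sample median shows [24].

## 3. Consistent Variance Estimation

The complete case requires one assumption.

**Assumption 1 (Polynomial Kernel Growth).** We have $s=o(n)$. There are fixed $p\in(1,2]$ and $K\in(0,\infty)$, and real numbers $c_n$, such that for each large $n$

$$
s\le K\qquad\text{or}\qquad \|h-c_n\|_p\le b_n(n/s)^K .
$$

For bounded orders this imposes nothing. It also covers all uniformly bounded kernels with $s\le n^\beta$, $\beta<1$, at any scale $b_n\ge n^{-C}$. It permits degenerate kernels and non-Gaussian limits.

For incomplete statistics we also need the sampling noise to be small. Put

$$
\kappa=\binom{n-d}{s}\Big/\binom ns,\qquad \lambda=\frac{n-d}{d}\cdot\frac{1-\kappa}{\kappa}.
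$$

**Assumption 2 (Truncated Sampling Condition).** With $c_n$ as in Assumption 1,

$$
N\,\mathbb E\min\Big\{1,\frac{\lambda(h-c_n)^2}{N^2b_n^2}\Big\}\to0,\qquad nc_n^2e^{-N\kappa}=o(b_n^2).
$$

The second requirement only accounts for the convention $0/0=0$. Since $1/\kappa=\prod_{j=0}^{s-1}\{1+d/(n-d-j)\}$, we always have $\lambda\ge s$. Moreover $\lambda\sim s$ and $\kappa\to1$ when $sd=o(n)$.

**Definition 3.1 (Jackknife Variance Estimators).** For a real function $Q$ of subsets of $[n]$, let

$$
\hat\sigma_d^2[Q]=\frac{n-d}{d}\binom nd^{-1}\sum_{A\subset[n],\ |A|=n-d}\{Q(A)-Q([n])\}^2 .
$$

We abbreviate $\hat\sigma_d^2[U]$ to $\hat\sigma_d^2$. The estimators in [14] are $\hat\sigma_d^2$ and $\hat\sigma_d^2[U^N]$.

**Theorem 3.2 (Characterization for Complete Generalized U-Statistics).** *Under Assumption 1, the following are equivalent.*

*(i) $U_n$ is Lindeberg-linear at scale $b_n$.*

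*(ii) $\hat\sigma_d^2/b_n^2\to_P1$ for every admissible $d$.*

*(iii) $\hat\sigma_d^2/b_n^2\to_P1$ for $d=1$ and for $d=\lfloor n/2\rfloor$.*

*(iv) $\hat\sigma_d^2/b_n^2\to_P1$ for some sequence $1\le d\le n-s$, and $(U_n-a_n)/b_n\rightsquigarrow\mathcal N(0,1)$ for some constants $a_n$.*

The converse implications rest on the next result, which uses only an upper bound on the jackknife.

**Theorem 3.3 (Normality from a Bounded Jackknife).** *Let Assumption 1 hold, and suppose that $\hat\sigma_d^2/b_n^2\le1+o_P(1)$ for some sequence $1\le d\le n-s$. Then there are constants $a_n$ and $v_n\in[0,1]$ such that*

$$
(U_n-a_n)/b_n\approx\mathcal N(0,v_n).
$$

*If $d$ is admissible and $\hat\sigma_d^2/b_n^2\to_P1$, then $\liminf v_n>0$.*

Taking $b_n=\sigma_n$ gives an explicit criterion for the variance target of [14].

**Corollary 3.4 (Finite Variance).** *Suppose that $s=o(n)$, $0<\zeta_s<\infty$, and $\zeta_s\le\sigma_n^2(n/s)^K$ for some fixed $K$. The following are equivalent.*

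*(a) For every $\epsilon>0$,*

$$
\frac{s^2\zeta_1}{n\sigma_n^2}\to1\qquad\text{and}\qquad \mathbb E[W_n;W_n>\epsilon n]\to0.\tag{3.1}
$$

*(b) $\hat\sigma_d^2/\sigma_n^2\to_P1$ for every admissible $d$.*

*(c) $\hat\sigma_d^2/\sigma_n^2\to_P1$ for some sequence $1\le d\le n-s$, and $(U_n-\theta)^2/\sigma_n^2$ is uniformly integrable.*

*Without uniform integrability, ratio consistency for one $d$ still gives, for every $z>0$,*

$$
\liminf\mathbb P(|U_n-\theta|\le z\hat\sigma_d)\ge2\Phi(z)-1 .
$$

These three results are proved in Section A.3.

**Remark 1.** If $s=o(n)$, then (1.1) gives $\zeta_s=o(n\zeta_1)$, so the growth condition holds with $K=2$. It also gives (3.1), by (2.1) and Markov's inequality. Corollary 3.4 therefore contains [14, Theorem 3.3] and removes the restriction $sd=o(n)$. Condition (3.1) is strictly weaker than (1.1). For example, take Rademacher observations and $h=\sqrt n(Z_1+Z_2+Z_3)+n^{5/4}Z_1Z_2Z_3$.

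**Remark 2.** Fix the kernel and the law. Suppose that $\mathbb E|h|^{4/3}<\infty$ and that $h^{(1)}(Z_1)$ is nondegenerate and in the domain of attraction of the normal law. The linear map

$$
h\mapsto U_n-\theta-\frac sn\sum_{i\le n}h^{(1)}(Z_i)
$$

has norm $O(1)$ on $L^1$ and $O(1/n)$ on $L^2$. By Riesz–Thorin interpolation and the density of $L^2$, its value at $h$ is $o(n^{-1/2})$ in $L^{4/3}$. Truncating $h^{(1)}$ as in Appendix C gives Lindeberg linearity at a scale $b_n\gtrsim n^{-1/2}$. Theorem 3.2 thus lowers the moment in [17, Corollary 1] from $5/3$ to $4/3$.

The characterization carries over to Bernoulli sampling.

**Theorem 3.5 (Characterization for Incomplete Generalized U-Statistics).** *Let $d$ be admissible, and let Assumptions 1 and 2 hold. Then $U_n^N$ is Lindeberg-linear at scale $b_n$ if and only if*

$$
\hat\sigma_d^2[U^N]/b_n^2\to_P1\quad\text{and}\quad (U_n^N-a_n)/b_n\rightsquigarrow\mathcal N(0,1)\ \text{ for some }a_n .
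$$

*Theorem 3.3 also holds for $U^N$ at this $d$.*

*In particular, assume the setting of Corollary 3.4, condition (3.1), and*

$$
\lambda\zeta_s/N+n\theta^2e^{-N\kappa}=o(\sigma_n^2).\tag{3.2}
$$

*Then $\hat\sigma_d^2[U^N]/\operatorname{Var}U_n^N\to_P1$.*

The proof is in Section A.4. Theorem 3.4 of [14] assumes, in addition to (1.1) and $sd=o(n)$, that $\theta$ and $\zeta_s$ are bounded and that $n/(Ns\zeta_1)\to0$. These assumptions give $\lambda\zeta_s/N=o(\sigma_n^2)$, $n=o(N)$ and $\sigma_n^{-2}=o(N)$, and hence (3.2).

The last result of this section shows that the restrictions in Theorem 3.2 are needed.

**Proposition 3.6 (Sharpness).**

*(a) Let $s\to\infty$ with $s=o(n)$, let $K_n\to\infty$, and let $c\ge0$. Let $f(G)$ have mean zero and variance one, where $G\sim\mathcal N(0,1)$. There are kernels of order $s$ with $\theta=0$, $\sigma_n=1$, $|h^{(1)}|$ constant and $\zeta_s\le(n/s)^{K_n}$ eventually, for which*

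$$
U_n\rightsquigarrow f(G),\qquad s^2\zeta_1/n\to(\mathbb E[Gf(G)])^2,\qquad \hat\sigma_1\to_Pc .
$$

*(b) If $d\le n-2$ and $d/n\to1$, there are kernels of order two that satisfy (1.1) and for which $\hat\sigma_d/\sigma_n$ is not tight.*

*(c) There are kernels of order two with $\zeta_1=0$, $\hat\sigma_1^2/\sigma_n^2\to_P1$ and $U_n/\sigma_n\rightsquigarrow\mathcal N(0,1/2)$.*

Appendix B gives the constructions. In (a), the choice $f(x)=x$, $c=0$ satisfies (3.1) while the jackknife ratio tends to zero. The choice $f(x)=\operatorname{sign}(x)$, $c=1$ gives a consistent jackknife and a non-normal limit. So both Theorems 3.2 and 3.3 fail if $K$ may grow, however slowly. Part (b) shows that the admissible range cannot be enlarged. Part (c) shows that $d=1$ alone does not suffice in (iii).

## 4. Application to the Two-Scale Distributional Nearest Neighbor Estimator

The TDNN result in [14] assumes a conditional moment of order greater than two. Theorem 3.2 lets us treat errors without a variance, because only the point estimator has to be linearized.

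**Assumption 3 (Regression with Heavy-Tailed Errors).** The observations $Z_i=(X_i,Y_i)$, with $X_i\in\mathbb R^D$, follow a fixed model $Y=\mu(X)+\sigma(X)\varepsilon$. The function $\mu$ is bounded, and $\sigma$ is bounded away from zero and infinity. The error $\varepsilon$ is independent of $X$, centered, nondegenerate, and in the domain of attraction of the normal law. At the point $x$ of interest, $\|X-x\|$ has a continuous distribution function.

Let $\tilde\mu_s(x)$ be the order-$s$ U-statistic whose kernel returns the response of the observation nearest to $x$. For $s_1<s_2$, the TDNN estimator is

$$
\hat\mu(x)=w_1^*\tilde\mu_{s_1}(x)+w_2^*\tilde\mu_{s_2}(x),\qquad w_1^*=\frac1{1-(s_1/s_2)^{-2/D}},\quad w_2^*=1-w_1^* .
$$

It is a U-statistic of order $s_2$.

**Theorem 4.1 (Studentized TDNN Inference without a Variance).** *Let Assumption 3 hold. Suppose that $s_2=o(n)$ and $\mathfrak c\le s_1/s_2\le1-\mathfrak c$ for a fixed $\mathfrak c>0$. There is a scale $b_n$ such that, for every admissible $d$,*

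$$
\frac{\hat\sigma_d^2}{b_n^2}\to_P1\qquad\text{and}\qquad \frac{\hat\mu(x)-\mathbb E\hat\mu(x)}{\hat\sigma_d}\rightsquigarrow\mathcal N(0,1).
$$

Appendix C gives the proof and identifies $b_n$. The center can be replaced by $\mu(x)$ whenever the bias is $o(b_n)$.

## 5. Conclusion and Outlook

Under polynomial kernel growth, Lindeberg linearity is exactly the condition for a consistent jackknife with a standard normal studentized limit. With finite variance, it amounts to Hájek dominance and Lindeberg's condition. If the jackknife is consistent and the criterion fails, the limit is still Gaussian and the usual interval is conservative.

We have not treated orders proportional to $n$. For incomplete statistics, the equivalence is proved under Assumption 2, and we do not claim that this sampling condition is necessary.

## Appendix A. General Results for Delete-$d$ Jackknife Consistency

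Throughout this appendix we divide the kernel by $b_n$, so that $b_n=1$. All lemmas also hold along subsequences.

### A.1. Notation

Let $\mathcal F_A$ be generated by the $Z_i$ with $i\in A$ and the $\omega_S$ with $S\subset A$. An *array of order $k\ge1$* is a family of real random variables $Q(A)$, indexed by finite sets with $|A|\ge k$, such that:

- $Q(A)$ is $\mathcal F_A$-measurable;
- relabeling the inputs by a permutation $\pi$ turns $Q(A)$ into $Q(\pi A)$;
- $Q(A)$ is the average of $Q(S)$ over the $k$-subsets $S$ of $A$.

Arrays may depend on $n$, and we write $Q_m=Q([m])$. An array of order $k$ also has every larger order. The Hoeffding decomposition and (2.1) hold for square-integrable arrays, with projections taken on the $\mathcal F_A$ [13, Section 11.3]. The map $Q\mapsto\hat\sigma_d[Q]$ is a seminorm.

Let $\mathbb E_LX$ be the average of $X$ over all relabelings of $[L]$. This is conditional expectation given the invariant $\sigma$-field $\mathcal G_L$, but as a finite average it needs no integrability. For $k\le m\le L$ we have $\mathbb E_L\mathbb E_m=\mathbb E_L$ and $\mathbb E_LQ_m=Q_L$. For $X\ge0$,

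$$
\mathbb P(X>x)\le\mathbb E\min\{1,\mathbb E_LX/x\}.\tag{A.1}
$$

In particular, $\mathbb E_LX\to_P0$ implies $X\to_P0$.

Define

$$
\Delta_i(A)=Q(A)-Q(A\setminus\{i\}),\qquad V_m=\sum_{i\le m}\Delta_i([m])^2,\qquad \psi_L(m)=\mathbb E_LQ_m^2 .
$$

Then $\sum_{i\in A}\Delta_i(A)=0$ and $\mathbb E_m(Q_{m-1}-Q_m)^2=V_m/m$. Orthogonality of reverse-martingale increments gives, for $k\le m\le m'\le L$,

$$
\psi_L(m)-\psi_L(m')=\mathbb E_L(Q_m-Q_{m'})^2=\sum_{j=m+1}^{m'}\frac{\mathbb E_LV_j}{j}.\tag{A.2}
$$

Consequently

$$
\hat\sigma_d^2[Q]=\frac{n-d}d\sum_{j=n-d+1}^n\frac{\mathbb E_nV_j}j,\qquad \hat\sigma_1^2[Q]=\frac{n-1}nV_n.\tag{A.3}
$$

We will also treat the jackknife itself as an array. For $m\ge2k$, the variable $V_m$ is a linear combination of products $Q(S)Q(S')$ over $k$-subsets of $[m]$, with coefficients invariant under relabeling. Share each term equally among the $2k$-subsets of $[m]$ that contain $S\cup S'$. This represents $V_m$ as the value at $[m]$ of an array of order $2k$. The same applies to $\hat\sigma_d^2[Q]$ at $[n]$.

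### A.2. Preliminary Lemmas

The first three lemmas hold for every realization of the data.

**Lemma A.1 (Comparisons between Sample Sizes).** *For an array of any order $k$:*

*(a) The map $m\mapsto m\,\mathbb E_LV_m$ is nonincreasing on $k<m\le L$.*

*(b) $\hat\sigma_1^2[Q]\le\hat\sigma_d^2[Q]$ for $1\le d\le n-k$.*

*(c) If $d\le(1-\epsilon)n$ and $m_0=\lfloor\epsilon n/2\rfloor\ge k$, then $\hat\sigma_d^2[Q]\le(2/\epsilon)\,\mathbb E_nQ_{m_0}^2$.*

*Proof.* Write $\mathbb E^*$ for expectation over a random subset, with the data fixed.

(a) Let $A$ be a uniform $m$-subset of $B=[m']$, where $m<m'\le L$. Both $\mathbb E^*[Q(A)\mid i\notin A]$ and $\mathbb E^*[Q(A\setminus\{i\})\mid i\in A]$ equal $Q(B\setminus\{i\})$. Hence

$$
\Delta_i(B)=\frac m{m'}\,\mathbb E^*[\Delta_i(A)\mid i\in A].
$$

Jensen's inequality and summation over $i$ give $V_{m'}\le(m/m')\mathbb E_{m'}V_m$. Now apply $\mathbb E_L$.

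(b) Let $A$ be a uniform $(n-d)$-subset of $[n]$, and put $T=\sum_{i\notin A}\Delta_i([n])$. Then

$$
\mathbb E^*[(Q_n-Q(A))T]=\frac dnV_n,\qquad \mathbb E^*T^2=\frac{d(n-d)}{n(n-1)}V_n .
$$

The claim follows from the Cauchy–Schwarz inequality.

(c) Put $\phi=(n-d)\mathbb E_nV_{n-d}$. By (a), (A.3) and $\sum_{j=n-d+1}^nj^{-2}\le d/\{n(n-d)\}$, we have $\hat\sigma_d^2[Q]\le\phi/n$. By (a) and (A.2),

$$
\psi_n(m_0)\ge(n-d-m_0)\phi/n^2\ge\epsilon\phi/(2n).\qquad\square
$$

**Lemma A.2 (Hypercontractivity of Subsample Averaging).** *Fix $1<p\le2\le q<\infty$ and $\epsilon\in(0,1)$. There are $\eta\in(0,\epsilon)$ and $L_0$, depending only on $p,q,\epsilon$, such that*

$$
(\mathbb E_L|Q_m|^q)^{1/q}\le2(\mathbb E_L|Q_j|^p)^{1/p}
$$

*whenever $L\ge L_0$, $j\le\eta L$, $\epsilon L\le m\le L$, and $Q$ has order at most $j$.*

*Proof.* We use the following inequality [22]. For a constant $a$ and a centered variable $Y$,

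$$
\|a+Y\|_r^2\ge a^2+(r-1)\|Y\|_r^2\quad\text{if }1<r\le2,
$$

and the reverse holds if $2\le r<\infty$.

Put $\beta=\epsilon/2$ and take $0<\alpha<\beta$. Form $A\subset[L]$ by keeping each index independently with probability $\beta$. Form $B$ by keeping each element of $A$ independently with probability $\alpha/\beta$. We claim that, if $\alpha$ is small enough in terms of $p,q,\beta$, then every real function $F$ satisfies

$$
\|\mathbb E^*[F(B)\mid A]\|_q\le\|F(B)\|_p.\tag{A.4}
$$

For $L=1$, write $F(B)=a+b(\mathbf 1\{1\in B\}-\alpha)$. The squared left side is at most $a^2+(q-1)b^2\alpha^2/\beta^2$. The squared right side is at least $a^2+(p-1)b^2(1-\alpha)^2\alpha^{2/p}$. As $2/p<2$, this proves (A.4) for small $\alpha$. Since $p\le q$, Minkowski's integral inequality extends it to all $L$, one coordinate at a time.

Set $\eta=\alpha/4$. Let $F(B)$ be the average of $|Q(S)|$ over the $j$-subsets of $B$, and let it be zero if $|B|<j$. By Jensen's inequality, the $L^p$ and $L^q$ norms of $F$ over uniform subsets of size $i\ge j$ are nonincreasing in $i$. So the right side of (A.4) is at most $(\mathbb E_L|Q_j|^p)^{1/p}$.

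The event $\beta L/2\le|A|\le\epsilon L$ has probability $1-o(1)$ as $L\to\infty$. On it, $\mathbb E^*[|B|\mid A]\ge2\eta L$, so Chebyshev's inequality gives, uniformly,

$$
\mathbb E^*[F(B)\mid A]=F(A)\,\mathbb P^*(|B|\ge j\mid A)=(1-o(1))F(A).
$$

On this event $j\le|A|\le m$, and $F\ge|Q|$ on $m$-subsets. The left side of (A.4) is therefore at least $(1-o(1))(\mathbb E_L|Q_m|^q)^{1/q}$. $\square$

**Lemma A.3 (Extrapolation in the Sample Size).** *Fix $k\ge1$ and $\epsilon>0$, and let $L$ be large. Let $\mathcal R_k$ be the space of functions $P(m)/\binom mk$, where $P$ is a polynomial of degree at most $k$. It contains $1$, $1/m$, and $\psi_L$ for every array of order $k$. If $I\subset[\epsilon L,L]$ consists of at least $\epsilon L$ consecutive integers, then*

$$
\max_{\epsilon L\le m\le L}|r(m)|\le C_{k,\epsilon}\max_{m\in I}|r(m)|\qquad(r\in\mathcal R_k).
$$

*Proof.* For $k$-subsets $S,S'$ of $[L]$, the average $z_c=\mathbb E_L[Q(S)Q(S')]$ depends only on $c=|S\cap S'|$. Thus

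$$
\binom mk\psi_L(m)=\sum_{c=0}^k\binom kc\binom{m-k}{k-c}z_c
$$

is a polynomial in $m$ of degree at most $k$. So are $\binom mk$ and $\binom mk/m$.

For the inequality, apply Lagrange interpolation to $P$ at $k+1$ points of $I$ spaced at least $\epsilon L/(2k)$ apart. The basis polynomials are bounded on $[0,L]$, and $\binom mk\asymp L^k$ on $[\epsilon L,L]$. $\square$

The next lemma is what removes the need for moments.

**Lemma A.4 (Negligible Arrays Have Negligible Jackknives).** *Let $Q$ have fixed order, and suppose that $Q_n\to_P0$. Then $\mathbb E_{Mn}Q_n^2\to_P0$ for each fixed integer $M\ge2$, and $\hat\sigma_d[Q]\to_P0$ for every admissible $d$.*

*Proof.* Put $L=Mn$. By (A.2), $0\le\psi_L\le\psi_L(n)$ on $[n,L]$. Lemma A.3 then gives, for each fixed $\epsilon>0$,

$$
\max_{\epsilon n\le m\le L}\psi_L(m)\le C\psi_L(n).\tag{A.5}
$$

Lemma A.2 with exponents $2$ and $4$ yields

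$$
\mathbb E_LQ_n^4\le16\,\psi_L(\lfloor\eta L\rfloor)^2\le C\psi_L(n)^2 .
$$

By the Paley–Zygmund inequality, $Q_n^2\ge\psi_L(n)/2$ for at least a fixed fraction $c>0$ of the relabelings. Hence

$$
c\,\mathbb P(\psi_L(n)>2x)\le\mathbb P(Q_n^2>x)\to0
$$

for every $x>0$. Finally, Lemma A.1(c) and (A.5) give $\mathbb E_L\hat\sigma_d^2[Q]\le C\psi_L(n)$, and (A.1) applies. $\square$

The converse direction depends on the following rigidity property.

**Lemma A.5 (Bounded Arrays Are Asymptotically Constant).** *Let $Q$ have fixed order $k$, and let $m=m_n\to\infty$. If $\mathbb P(|Q_m|>C)\to0$ for a fixed $C$, then $Q_m-a_n\to_P0$ for some constants $a_n$.*

*Proof.* Take $C=1$ and fix an integer $t\ge k$. We represent $Q_m$ as a U-statistic of $t$ blocks and bound its kernel independently of $t$.

Split $[m]$ into blocks $B_1,\dots,B_t$ of size $u=\lfloor m/t\rfloor$ and a remainder $R$ with $|R|<t$. Add disjoint blocks $B_{t+1},\dots,B_{kt}$ of size $u$ outside $[m]$. Write $A_I=R\cup\bigcup_{a\in I}B_a$. For a $k$-subset $T$ of $[kt]$, define

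$$
y_T=\binom tk\binom mk^{-1}\sum_{S\subset A_T,\ |S|=k}\binom{t-j(S)}{k-j(S)}^{-1}Q(S),
$$

where $j(S)$ is the number of blocks that $S$ meets. If $|I|=t$, then $Q(A_I)$ is the average of $y_T$ over $T\subset I$.

Let $\Omega_n$ be the event that $|Q(A_I)|\le1$ for all $t$-subsets $I$ of $[kt]$. Then $\mathbb P(\Omega_n)\to1$. On $\Omega_n$, averaging gives $|\sum_{T\subset I}y_T|\le\binom{|I|}k$ whenever $|I|\ge t$.

Divide $[kt]$ into groups $I_1,\dots,I_k$ of size $t$, and call $T$ *transversal* if it meets every group. By inclusion–exclusion,

$$
\sum_{T\text{ transversal}}y_T=\sum_{\emptyset\ne J\subset[k]}(-1)^{k-|J|}\sum_{T\subset\bigcup_{j\in J}I_j}y_T .
$$

On $\Omega_n$, the average of the $t^k$ transversal values is therefore at most $C_k=(2k)^k$ in absolute value.

Let $\pi(t_1,\dots,t_k)$ be the probability that all transversal values exceed $C_k$ when the groups have sizes $t_1,\dots,t_k$. Condition on $\mathcal F_{A^*}$, where $A^*$ is the union of $R$ and the blocks outside group $j$. The requirements involving different blocks of group $j$ are then independent and have the same conditional probability. By Jensen's inequality, $\pi(\dots,t,\dots)\ge\pi(\dots,1,\dots)^t$ in the $j$th coordinate. Applying this to each coordinate gives

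$$
\mathbb P(y_{[k]}>C_k)^{t^k}\le\pi(t,\dots,t)\le\mathbb P(\Omega_n^c)\to0 .
$$

The same argument applies to $-y_T$, so $\mathbb P(|y_T|>C_k)\to0$.

Clip each $y_T$ to $[-C_k,C_k]$, and let $\bar Q$ be the average of the clipped values over $T\subset[t]$. Let $X$ be $Q_m$ clipped to $[-1,1]$. These two bounded variables agree with probability tending to one, so $\|X-\bar Q\|_2\to0$.

Given $\mathcal F_R$, terms with disjoint $T$ are independent. At most a fraction $k^2/t$ of the pairs intersect, so $\operatorname{Var}(\bar Q\mid\mathcal F_R)\le k^2C_k^2/t$. Also, $[m]$ contains $u$ disjoint sets of size $|R|$, and their $\sigma$-fields are independent. Symmetry and Bessel's inequality give $\operatorname{Var}\mathbb E[X\mid\mathcal F_R]\le1/u\to0$. Thus $\limsup\operatorname{Var}X\le k^2C_k^2/t$. As $t$ is arbitrary, $\operatorname{Var}X\to0$. $\square$

Assumption 1 enters only through the following reduction.

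**Lemma A.6 (Reduction to Fixed Order).** *Under Assumption 1, there is an array $Q$ of fixed order such that $U_n-Q_n\to_P0$ and $\hat\sigma_d[U-Q]\to_P0$ for every admissible $d$.*

*Proof.* Put $r=(1+p)/2$, choose an integer $J$ with $J(p-r)>Kp$, and let $k=2J>K$. When $s\le K$, take $Q=U$. In the other rows we may assume $c_n=0$.

Put $\tau=n/s$, $h'=h\mathbf 1\{|h|\le\tau^J\}$ and $h''=h-h'$. Let $U'$ and $U''$ be the corresponding statistics. Suppose $d\le(1-\epsilon)n$, and put $m_0=\lfloor\epsilon n/2\rfloor$. Since

$$
\mathbb E|h''|^r\le\tau^{Kp-J(p-r)}\to0,
$$

we have $U_n''\to_P0$. As $s=o(n)$, Lemmas A.1(c) and A.2 give

$$
\hat\sigma_d^2[U'']\le(8/\epsilon)\big(\mathbb E_n|h''_{[s]}|^r\big)^{2/r}\to_P0 .
$$

Let $Q$ be the sum of the Hoeffding terms of $U'$ of orders $0,\dots,\min(k,s)$. By (2.1),

$$
\mathbb E(U_m'-Q_m)^2\le(s/m)^{k+1}\tau^{2J}\to0
$$

for $m=n$ and $m=m_0$. Lemma A.1(c) now gives $\hat\sigma_d[U'-Q]\to_P0$. $\square$

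### A.3. Complete Generalized U-Statistics

We first show that an upper bound on the jackknife at sample size $n$ controls the reverse martingale at all larger sample sizes.

**Proposition A.7 (Reverse-Martingale Limit).** *Let $Q$ have fixed order $k$, and suppose that $V_n\le1+o_P(1)$. Put*

$$
\gamma_m=\mathbb E\min\{V_m,n/m\},\qquad v_n(M)=\sum_{m=n+1}^{Mn}\frac{\gamma_m}m,\qquad v_n=\sum_{m>n}\frac{\gamma_m}m .
$$

*Then:*

*(a) $\mathbb E_{Mn}(Q_n-Q_{Mn})^2-v_n(M)\to_P0$ for each fixed integer $M\ge2$.*

*(b) $Q_n-a_n\approx\mathcal N(0,v_n)$ for some constants $a_n$.*

*(c) If $v_n\to1$, then $Q_n$ is Lindeberg-linear at scale one.*

*Proof.* Since $\gamma_m\le n/m$,

$$
v_n(M)\le1-1/M,\qquad 0\le v_n-v_n(M)\le1/M.\tag{A.6}
$$

In particular $v_n\le1$. Fix $M$ and put $L=Mn$.

**Step 1: The conditional variances are asymptotically deterministic.** Recall that $V_n$ is the value of an array of order $2k$. By Lemma A.5, $V_n-\nu_n\to_P0$ for constants $\nu_n$, which we may take to be at most one. Lemma A.4 gives

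$$
\delta_n:=\mathbb E_L(V_n-1)_+\le\{\mathbb E_L(V_n-\nu_n)^2\}^{1/2}\to_P0 .
$$

For $n\le m\le L$, Lemma A.1(a) gives $V_m\le(n/m)\mathbb E_mV_n$. Therefore

$$
\mathbb E_L(V_m-n/m)_+\le\delta_n.\tag{A.7}
$$

Along any sequence $m\in[n,L]$, we thus have $V_m\le n/m+o_P(1)$, and Lemma A.5 makes $V_m$ asymptotically constant. The same then holds for the bounded variable $\min\{V_m,n/m\}$. As the sequence is arbitrary,

$$
\max_{n\le m\le L}\mathbb E\big|\min\{V_m,n/m\}-\gamma_m\big|\to0 .
$$

Together with (A.7) and $\sum_{n<m\le L}1/m\le\log M$, this gives

$$
\mathbb E_L\sum_{m=n+1}^L\frac{|V_m-\gamma_m|}m\to_P0.\tag{A.8}
$$

Part (a) follows from (A.2).

**Step 2: The increments are small.** Attach independent Rademacher signs $\xi_i$ to the observations. For a sequence $m\in[n,L]$, put $T=\sum_{i\le m}\xi_i\Delta_i([m])^2$. By the construction in Section A.1, $T$ is the value of an array of order $2k+1$ in the marked observations. Also $|T|\le V_m$, and the law of $T$ is symmetric. Lemma A.5 therefore gives $T\to_P0$.

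Flipping the sign of the largest term shows that $|T|\ge\max_i\Delta_i([m])^2$ with conditional probability at least $1/2$ given the data. Hence, for each $\epsilon>0$,

$$
\max_{n\le m\le L}\mathbb P\big(\max_i|\Delta_i([m])|>\epsilon\big)\to0.\tag{A.9}
$$

**Step 3: Apply the martingale central limit theorem.** The variable $Q_n-Q_L$ is the sum of the martingale differences $Q_{m-1}-Q_m$ along the filtration $\mathcal G_L\subset\dots\subset\mathcal G_n$. To make them integrable, multiply by the indicator that all $|Q(S)|$, for $k$-subsets $S$ of $[L]$, are below a level $C_n$. This event is in $\mathcal G_L$, and its probability tends to one if $C_n$ is large enough.

The conditional variances sum to $\sum_{n<m\le L}V_m/m=v_n(M)+o_P(1)$, by (A.8). The conditional Lindeberg sum at level $\epsilon$ is at most

$$
\sum_{m=n+1}^L\frac1m\Big[(V_m-n/m)_++\mathbf 1\big\{\max_i|\Delta_i([m])|>\epsilon\big\}\Big],
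$$

which is $o_P(1)$ by (A.7) and (A.9). A martingale array whose conditional Lindeberg sums vanish in probability, and whose conditional variances sum to a constant $v$ in the limit, converges in law to $\mathcal N(0,v)$ [10, Corollary 3.1]. Applying this along subsequences gives

$$
Q_n-Q_{Mn}\approx\mathcal N(0,v_n(M)).\tag{A.10}
$$

**Step 4: Let $M$ grow.** By (A.2), and (A.7) with $2M$ in place of $M$,

$$
\mathbb E_{2L}(Q_L-Q_{2L})^2\le1/(2M)+o_P(1).
$$

So $\limsup\mathbb P(|Q_L-Q_{2L}|>x)\le1/(2Mx^2)$, by (A.1). The same bound holds with $Q_L$ replaced by its independent copy $Q_L'=Q(\{L+1,\dots,2L\})$. If $a_{n,M}$ is a median of $Q_L$, the symmetrization inequality gives

$$
\limsup\mathbb P(|Q_L-a_{n,M}|>2x)\le2\limsup\mathbb P(|Q_L-Q_L'|>2x)\le\frac2{Mx^2}.
$$

Take $x=M^{-1/3}$ and use (A.6) and (A.10). The upper limit in $n$ of the Prokhorov distance between $Q_n-a_{n,M}$ and $\mathcal N(0,v_n)$ then tends to zero as $M\to\infty$. Letting $M=M_n$ grow slowly proves (b).

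**Step 5: Full variance forces linearity.** Suppose $v_n\to1$. Then $v_n(2)\to1/2$, by (A.6). Put

$$
X=Q_n-a_n,\qquad X'=Q(\{n+1,\dots,2n\})-a_n,\qquad Y=Q_{2n}-a_n .
$$

By (A.10), both $X-Y$ and $X'-Y$ converge in law to $\mathcal N(0,1/2)$. By (b) and independence, their difference converges to $\mathcal N(0,2)$. In any joint limit, the parallelogram identity shows that their sum has second moment $1+1-2=0$. Hence $X+X'-2Y\to_P0$.

Clip $X$ and $X'$ at a level that tends to infinity slowly enough for the clipped variables $\bar X,\bar X'$ to satisfy $\mathbb E\bar X^2\to1$. Then $\bar X^2$ is uniformly integrable and $\mathbb E\bar X\to0$. Let $T=\bar X+\bar X'$, and let $T^\pi$ be its relabeling by a permutation $\pi$ of $[2n]$.

Since $Y$ is invariant, $T^\pi-2Y$ has the law of $T-2Y=o_P(1)$. Thus $T-T^\pi\to0$ uniformly in $\pi$, in probability and, by uniform integrability, in $L^2$. Averaging over $\pi$ gives $\|T-2\mathbb E_{2n}\bar X\|_2\to0$. Therefore $\operatorname{Var}(\mathbb E_{2n}\bar X)\to1/2$.

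Now $\mathbb E_{2n}\bar X$ is a U-statistic of $2n$ observations with kernel $\bar X$ of order $n$. Put $g_n(Z_1)=\mathbb E[\bar X\mid Z_1]-\mathbb E\bar X$ and $u_1=n\mathbb Eg_n^2\le\operatorname{Var}\bar X$. By (2.1),

$$
\operatorname{Var}(\mathbb E_{2n}\bar X)\le\tfrac12u_1+\tfrac14(\operatorname{Var}\bar X-u_1).
$$

Hence $u_1\to1$ and $\|\bar X-\sum_ig_n(Z_i)\|_2\to0$. The sum is asymptotically standard normal, has variance tending to one, and has i.i.d. summands. Feller's converse to the Lindeberg theorem gives Lindeberg's condition, which proves (c). $\square$

*Proof of Theorem 3.3.* Take $Q$ from Lemma A.6. Lemma A.1(b), applied to $U$, gives

$$
\hat\sigma_1[Q]=\hat\sigma_1[U]+o_P(1)\le\hat\sigma_d[U]+o_P(1)\le1+o_P(1).
$$

Proposition A.7(b) proves the first claim. If $v_n\to0$ along a subsequence, then $Q_n-a_n\to_P0$ along it. Lemmas A.4 and A.6 then give $\hat\sigma_d\to_P0$ along that subsequence for every admissible $d$. This proves the second claim. $\square$

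*Proof of Theorem 3.2.* Take $Q$ from Lemma A.6, of order $k$.

**(i) implies (ii) and (iv).** Define the order-one array $\Lambda(A)=a_n+(n/|A|)\sum_{i\in A}g_n(Z_i)$. Since $Q_n-\Lambda_n\to_P0$, Lemmas A.4 and A.6 give $\hat\sigma_d[U-\Lambda]\to_P0$ for every admissible $d$. The variance formula for sampling without replacement gives

$$
\hat\sigma_d^2[\Lambda]=\frac n{n-1}\Big\{\sum_ig_n(Z_i)^2-\frac1n\Big(\sum_ig_n(Z_i)\Big)^2\Big\}.
$$

The second term in braces is $o_P(1)$. In the first, the terms with $|g_n|>\epsilon$ have total mean $o(1)$. The other terms have total mean $1+o(1)$ and variance at most $\epsilon^2(1+o(1))$. Hence $\hat\sigma_d^2[\Lambda]\to_P1$, which is (ii). Lindeberg's central limit theorem then gives (iv). Clearly (ii) implies (iii).

**(iv) implies (i).** As in the preceding proof, Proposition A.7 applies to $Q$. Its part (b) and the standard normal limit in (iv) force $v_n\to1$. Part (c) gives (i).

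**(iii) implies (i).** Let $d=\lfloor n/2\rfloor$, fix $M\ge2$, and put $L=Mn$. Both $V_n-1$ and $\hat\sigma_d^2[Q]-1$ are values of arrays of order $2k$, and both tend to zero in probability. Put $\phi(m)=(m/n)\mathbb E_LV_m$. Lemma A.4 and (A.3) give

$$
\phi(n)\to_P1,\qquad \sum_{m=n-d+1}^nw_m\phi(m)\to_P1,\qquad\text{where } w_m=\frac{n(n-d)}{dm^2}.
$$

Here $w_m\ge1/n$ and $\sum w_m\to1$, so $\sum w_m\{\phi(m)-\phi(n)\}\to_P0$. The function $\phi$ is nonincreasing by Lemma A.1(a). It follows that $\phi(\lceil3n/4\rceil)\to_P1$, and hence that $\phi\to_P1$ uniformly on $[3n/4,n]$.

By (A.2), the function

$$
r(m)=\psi_L(m)-\psi_L(n)-n/m+1
$$

is therefore uniformly $o_P(1)$ on that interval. It belongs to $\mathcal R_k$, so Lemma A.3 gives $r(L)\to_P0$. That is, $\mathbb E_L(Q_n-Q_L)^2\to_P1-1/M$. By Proposition A.7(a), $v_n(M)\to1-1/M$ for every $M$. Thus $v_n\to1$, and part (c) gives (i). $\square$

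*Proof of Corollary 3.4.* Assumption 1 holds with $b_n=\sigma_n$. Put $X_n=(U_n-\theta)/\sigma_n$.

Under (a), Lindeberg linearity holds with $a_n=\theta$ and $g_n=sh^{(1)}/(n\sigma_n)$, which gives (b). Since $X_n\rightsquigarrow\mathcal N(0,1)$ and $\mathbb EX_n^2=1$, the squares are uniformly integrable. So (c) holds too.

Suppose the jackknife is ratio-consistent for one $d$. The sequence $X_n$ is centered and bounded in $L^2$. By Theorem 3.3, each of its subsequential limits is therefore $\mathcal N(0,v)$ with $v\le1$. This proves the coverage bound. Under (c), uniform integrability forces $v=1$. By Theorem 3.2, each of (b) and (c) thus implies Lindeberg linearity.

It remains to deduce (a) from Lindeberg linearity. Put $\Lambda_n=\sum_ig_n(Z_i)$. The difference $X_n-\Lambda_n$ is centered, bounded in $L^2$ and asymptotically constant, so it is $o_P(1)$. Both variables converge to $\mathcal N(0,1)$ with second moments tending to one. Their squares are thus uniformly integrable, and $\|X_n-\Lambda_n\|_2\to0$. The Hájek projection of $X_n$ is at least as close to $X_n$ as $\Lambda_n$ is, which gives the first part of (3.1). That projection is then asymptotically standard normal, and Feller's converse gives the second part. $\square$

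### A.4. Incomplete Generalized U-Statistics

As in [14], we separate the subsamples that avoid the deleted set from those that meet it.

**Lemma A.8 (Sampling Error).** *If $\nu=\mathbb Eh^2<\infty$, then, for a universal constant $C$,*

$$
\mathbb E(U_n^N-U_n)^2\le3\nu/N,\qquad \mathbb E\hat\sigma_d^2[U^N-U]\le C\lambda\nu/N .
$$

*Proof.* A binomial variable $B$ with mean $\beta$ satisfies

$$
\mathbb P(B=0)\le e^{-\beta},\qquad \mathbb E[B^{-1};B>0]\le2/\beta,\qquad \mathbb E[B^{-2};B>0]\le6/\beta^2 .
$$

The last two bounds follow from $B^{-1}\le2/(B+1)$ and $B^{-2}\le6/\{(B+1)(B+2)\}$. Given their number $\hat N$, the selected sets form a simple random sample. So the first mean square is at most $\nu(2/N+e^{-N})\le3\nu/N$.

Fix $A\subset[n]$ with $|A|=n-d$. Let class 0 consist of the sets $S\subset A$, and class 1 of the others. The selected counts $N_0,N_1$ are independent binomials with means $N\kappa$ and $N(1-\kappa)$. Let $\mu_j$ be the mean of $h_S$ over class $j$, and $\bar h_j$ the mean over its selected sets. Then $\mathbb E\mu_j^2\le\nu$. Given the counts, and if $N_j>0$, the mean squares of $\bar h_j$ and $\bar h_j-\mu_j$ are at most $\nu$ and $\nu/N_j$.

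Put $R=\{U_n^N-U^N(A)\}-\{U_n-U(A)\}$. When $N_0>0$,

$$
R=\frac{N_1}{\hat N}(\bar h_1-\mu_1)-\frac{N_1}{\hat N}(\bar h_0-\mu_0)+\Big(\frac{N_1}{\hat N}-(1-\kappa)\Big)(\mu_1-\mu_0),
$$

with the first term absent if $N_1=0$. Hence

$$
\mathbb E[R^2;N_0>0]\le3\nu\,\mathbb E\Big[\frac{N_1}{\hat N^2}+\frac{N_1^2}{\hat N^2N_0}+4\Big(\frac{N_1}{\hat N}-(1-\kappa)\Big)^2;\ N_0>0\Big].
$$

Given $\hat N$, the count $N_1$ is hypergeometric with mean $(1-\kappa)\hat N$ and no larger variance. The first and third terms therefore have expectation $O((1-\kappa)/N)$. The second is at most $\min\{1/N_0,N_1/N_0^2\}$, so its expectation is at most

$$
\min\Big\{\frac2{N\kappa},\frac{6(1-\kappa)}{N\kappa^2}\Big\}\le\frac{12(1-\kappa)}{N\kappa}.
$$

For the last inequality, consider $\kappa\le1/2$ and $\kappa>1/2$ separately.

When $N_0=0$, we have $R=\bar h_1\mathbf 1\{N_1>0\}-(1-\kappa)(\mu_1-\mu_0)$. Using $e^{-x}\le\min\{x^{-1},x^{-2}\}$ and the same two cases,

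$$
\mathbb E[R^2;N_0=0]\le2\nu e^{-N\kappa}\big[\min\{1,N(1-\kappa)\}+4(1-\kappa)\big]\le C\nu\frac{1-\kappa}{N\kappa}.
$$

Finally, $\mathbb E\hat\sigma_d^2[U^N-U]=\{(n-d)/d\}\,\mathbb ER^2$. $\square$

*Proof of Theorem 3.5.* Put $h'=(h-c_n)\mathbf 1\{|h-c_n|\le N/\sqrt\lambda\}$. The first part of Assumption 2 says that

$$
N\,\mathbb P(|h-c_n|>N/\sqrt\lambda)+\lambda\,\mathbb Eh'^2/N\to0 .
$$

So, with probability tending to one, $h_S=c_n+h_S'$ for every selected $S$.

The incomplete statistic with constant kernel $c_n$ differs from $c_n$ in mean square by at most $c_n^2e^{-N}$. Its jackknife has mean at most $nc_n^2e^{-N\kappa}$. Both bounds tend to zero.

Let $\tilde U$ be the complete statistic with kernel $c_n+h'$. Lemma A.8, applied to $h'$, now gives

$$
U_n^N-\tilde U_n\to_P0,\qquad \hat\sigma_d[U^N]-\hat\sigma_d[\tilde U]\to_P0 .
$$

The kernel of $\tilde U$ satisfies Assumption 1, because $|h'|\le|h-c_n|$. Theorems 3.2 and 3.3 for $\tilde U$ prove the first two assertions.

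Condition (3.2) implies Assumption 2 with $c_n=\theta$ and $b_n=\sigma_n$. Lemma A.8 for $h-\theta$, together with the bound for a constant kernel, also gives $\|U_n^N-U_n\|_2=o(\sigma_n)$. Thus $\operatorname{Var}U_n^N\sim\sigma_n^2$, and $U_n^N$ inherits Lindeberg linearity from $U_n$. $\square$

## Appendix B. Sharpness of the Conditions

*Proof of Proposition 3.6.* In (a) and (b), the observations are Rademacher variables.

(a) There are polynomials $P_r$ with

$$
\mathbb EP_r(G)=0,\qquad P_r(G)\to f(G)\text{ in }L^2,\qquad P_r'(G)\to_Pc .
$$

To construct them, approximate $f(x)-cx$ by a compactly supported step function, and smooth its jumps on intervals of small Gaussian measure. Approximate the result by a Hermite partial sum, which converges in $L^2$ together with its derivative. Then add $cx$ and center.

Fix one such polynomial $P=\sum_{j=1}^J\alpha_jH_j$, where the $H_j$ are the monic Hermite polynomials. Let $e_j(A)$ be the $j$th elementary symmetric polynomial in $(Z_i)_{i\in A}$, and put

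$$
Q(A)=\sum_{j=1}^J\alpha_j\,j!\,n^{-j/2}\binom nj\binom{|A|}j^{-1}e_j(A).
$$

Once $s\ge J$, this is a U-statistic of order $s$. By orthogonality, $\operatorname{Var}Q_n\to\mathbb EP(G)^2$, the Hájek variance is $\alpha_1^2=(\mathbb E[GP(G)])^2$, and $\zeta_s=O((n/s)^J)$.

Put $E_j=j!\,n^{-j/2}e_j([n])$, so that $E_1\rightsquigarrow G$. The identity $e_1e_j=(j+1)e_{j+1}+(n-j+1)e_{j-1}$ and the Hermite recursion give $E_j=H_j(E_1)+o_P(1)$. Applying $e_j([n]\setminus\{i\})=e_j([n])-Z_ie_{j-1}([n]\setminus\{i\})$ twice shows that

$$
\Big\|\Delta_i([n])-n^{-1/2}Z_i\sum_j\alpha_j\,jE_{j-1}\Big\|_2=O(1/n).
$$

Since $H_j'=jH_{j-1}$, we obtain $(Q_n,\hat\sigma_1[Q])\rightsquigarrow(P(G),|P'(G)|)$. Now use $P=P_{r_n}$, with $r_n\to\infty$ slowly enough, and rescale to variance one.

(b) Put $m=n-d=o(n)$ and

$$
h=\tfrac12\sqrt n\,(Z_1+Z_2)+(m/n)^{1/4}\,n\,Z_1Z_2 .
$$

Then (1.1) holds and $\sigma_n\to1$. Let $R$ be the U-statistic of the quadratic part. If $\hat\sigma_d$ were tight, so would be $\hat\sigma_d[R]$, because the jackknife of the linear part tends to one. By (A.1) and $R_n\to_P0$, the variables $\sqrt{m/d}\,R_m$ would then be tight.

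These are Rademacher polynomials of degree two with variance at least $\sqrt{n/m}\to\infty$. Such polynomials satisfy $\mathbb EX^4\le81(\mathbb EX^2)^2$, by Bonami's lemma [19]. The Paley–Zygmund inequality therefore contradicts tightness.

(c) Let $s=2$ and $h=\omega=\xi+n^{3/2}\xi'B$. Here $\xi,\xi'$ are Rademacher, $B$ is Bernoulli with mean $n^{-3}$, and the three are independent. Then $\zeta_1=0$ and $\sigma_n^2=2/\binom n2$. With probability tending to one, all $B_{ij}$ vanish, so $U_n/\sigma_n\rightsquigarrow\mathcal N(0,1/2)$.

On that event, $\Delta_i([n])=2(\bar\xi_i-U_n)/(n-2)$, where $\bar\xi_i=(n-1)^{-1}\sum_{j\ne i}\xi_{ij}$. The variables $\bar\xi_i^2$ are uncorrelated, with mean $1/(n-1)$ and variance $O(n^{-2})$. Hence $\sum_i(\bar\xi_i-U_n)^2\to_P1$, and $n^2\hat\sigma_1^2\to_P4$. Since $n^2\sigma_n^2\to4$, the claim follows. $\square$

## Appendix C. Extension to the TDNN Estimator

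We use standard facts about a centered, nondegenerate $\varepsilon$ in the domain of attraction of the normal law [7, Sections VIII.9 and XVII.5]. Its absolute moments of order below two are finite, and $\ell(y)=\mathbb E[\varepsilon^2;|\varepsilon|\le y]$ varies slowly. As $y\to\infty$,

$$
\mathbb E[|\varepsilon|;|\varepsilon|>y]=o(\ell(y)/y),\qquad \mathbb E[\varepsilon^4;|\varepsilon|\le y]=o(y^2\ell(y)).\tag{C.1}
$$

For $\tau\to\infty$, there is $B=B(\tau)\to\infty$ with $\tau\ell(B)/B^2\to1$.

*Proof of Theorem 4.1.* Put $s=s_2$, $\tau=n/s$ and $\ell=\ell(B)$. Note that $\ell$ is bounded away from zero. The kernel has the form $h=\sum_{i\le s}w_iY_i$, where the weights depend only on the covariates and $\sum_i|w_i|\le|w_1^*|+|w_2^*|\le C$. By Jensen's inequality, $\|h\|_{3/2}=O(1)$.

**Step 1: Bound the selector weight.** Let $F$ be the distribution function of $\|X-x\|$, so that $u=F(\|X_1-x\|)$ is uniform. As in [4, 14],

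$$
q(X_1):=\mathbb E[w_1\mid X_1]=\sum_{a=1}^2w_a^*\frac{s_a}s(1-u)^{s_a-1}.
$$

Thus $|q|\le C$, $\mathbb E|q|\le C/s$ and $\mathbb Eq=1/s$. For a sufficiently large fixed $T$,

$$
\mathbb E[|q|;u>T/s]\le Ce^{-\mathfrak cT}/s\le1/(2s).
$$

The Cauchy–Schwarz inequality on $\{u\le T/s\}$ then gives $\mathbb Eq^2\ge1/(4Ts)$.

**Step 2: Truncate the errors.** Let $\varepsilon'$ be the centered version of $\varepsilon\mathbf 1\{|\varepsilon|\le B\}$, so that $\operatorname{Var}\varepsilon'\sim\ell$. Use primes for quantities computed with these errors. The mean of the kernel is unchanged. By (C.1),

$$
\mathbb E|U_n-U_n'|\le\mathbb E|h-h'|=o(\ell/B)=o(B/\tau).
$$

The first projection of $h'$ is $q(X_1)\sigma(X_1)\varepsilon_1'+\beta(X_1)$, where $|\beta|\le C$ and the two terms are orthogonal. Therefore

$$
\ell/s\lesssim\zeta_1'\le\zeta_s'/s\lesssim\ell/s .
$$

Define $b_n^2=s^2\zeta_1'/n$. Then $b_n^2\asymp\ell/\tau\sim B^2/\tau^2$, so $U_n-U_n'=o_P(b_n)$. By (2.1), the higher Hoeffding terms of $U_n'$ have variance at most $\zeta_s'/\tau^2=o(b_n^2)$.

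**Step 3: Verify Lindeberg's condition.** Put $g_n=h'^{(1)}/(\tau b_n)$, so that $n\mathbb Eg_n^2=1$. We have $\mathbb Eq^4\lesssim1/s$ and $\mathbb E\beta^4\lesssim\mathbb E\beta^2\le\zeta_1'$. Hence (C.1) gives

$$
n\mathbb Eg_n^4\lesssim\frac\tau{B^4}\{o(B^2\ell)+\ell\}\to0 .
$$

So $\hat\mu(x)$ is Lindeberg-linear at scale $b_n$, with center $\mathbb E\hat\mu(x)$. Assumption 1 holds with $p=3/2$, $K=1$ and $c_n=0$, because $b_n\tau\asymp B\to\infty$. Theorem 3.2 and Slutsky's lemma complete the proof. $\square$

## References

[1] Arvesen, J. N. (1969). Jackknifing U-statistics. *Ann. Math. Statist.* 40, 2076–2100.

[2] Barthel, E. and Jentsch, C. Generalized U-statistics with sample-size-dependent kernels: limit theorems and bootstrap consistency. arXiv:2612.39910.

[3] Csörgő, M., Szyszkowicz, B. and Wang, Q. Asymptotics of Studentized U-type processes for changepoint problems. arXiv:0711.1385.

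[4] Demirkaya, E., Fan, Y., Gao, L., Lv, J., Vossler, P. and Wang, J. (2024). Optimal nonparametric inference with two-scale distributional nearest neighbors. *J. Amer. Statist. Assoc.* 119, 297–307.

[5] Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Ann. Statist.* 9, 586–596.

[6] Erdős, P. (1964). On extremal problems of graphs and generalized graphs. *Israel J. Math.* 2, 183–190.

[7] Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

[8] Giné, E., Götze, F. and Mason, D. M. (1997). When is the Student t-statistic asymptotically standard normal? *Ann. Probab.* 25, 1514–1531.

[9] Giné, E. and Zinn, J. (1994). A remark on convergence in distribution of U-statistics. *Ann. Probab.* 22, 117–125.

[10] Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

[11] Herry, R., Malicet, D. and Poly, G. Limit distributions for polynomials with independent and identically distributed entries. arXiv:2412.06749.

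[12] Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19, 293–325.

[13] Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

[14] Juergens, J. R. Jackknife variance estimation for Hájek-dominated generalized U-statistics. arXiv:2509.12356.

[15] Lee, T.-Y. and Yau, H.-T. (1998). Logarithmic Sobolev inequality for some models of random walks. *Ann. Probab.* 26, 1855–1873.

[16] Li, L. and Wu, P. Variance inference beyond the sandwich for asymptotically linear estimators with second-order remainders. arXiv:2603.14561.

[17] Nasari, M. M. Studentized processes of U-statistics. arXiv:0906.5101.

[18] Nualart, D. and Ortiz-Latorre, S. (2008). Central limit theorems for multiple stochastic integrals and Malliavin calculus. *Stochastic Process. Appl.* 118, 614–628.

[19] O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

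[20] Peng, W., Coleman, T. and Mentch, L. (2022). Rates of convergence for random forests via generalized U-statistics. *Electron. J. Stat.* 16, 232–292.

[21] Peng, W., Mentch, L. and Stefanski, L. Bias, consistency, and alternative perspectives of the infinitesimal jackknife. arXiv:2106.05918.

[22] Ricard, É. and Xu, Q. (2016). A noncommutative martingale convexity inequality. *Ann. Probab.* 44, 867–882.

[23] Sen, P. K. (1977). Some invariance principles relating to jackknifing and their role in sequential analysis. *Ann. Statist.* 5, 316–329.

[24] Shao, J. and Wu, C. F. J. (1989). A general theory for jackknife variance estimation. *Ann. Statist.* 17, 1176–1197.

[25] Wager, S. and Athey, S. (2018). Estimation and inference of heterogeneous treatment effects using random forests. *J. Amer. Statist. Assoc.* 113, 1228–1242.

[26] Xu, T., Zhu, R. and Shao, X. On variance estimation of random forests with infinite-order U-statistics. arXiv:2202.09008.
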